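\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PROB}{\mathbb{P}}
\newcommand{\IND}[1]{\mathbbm{1}_{\{#1\}}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Random and sequential greedy algorithms beat the typical local optimum of the Sherrington-Kirkpatrick Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Sherrington-Kirkpatrick model, a configuration conditioned to be a local optimum has energy about $-0.506\,n^{3/2}$. We prove that greedy spin flips from a fixed start end below $-0.54\,n^{3/2}$, except with exponentially small probability. The flips may be chosen in cyclic order, uniformly at random, or at random with a positive, bounded, nondecreasing weight of the rescaled gain. For these algorithms this answers a question of Addario-Berry, Devroye, Lugosi and Oliveira.
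\end{abstract}

\section{Greedy algorithms and local optima}

Let $(W_{ij})_{1\le i<j\le n}$ be independent standard normal random variables, and put $W_{ji}=W_{ij}$ and $W_{ii}=0$. The \emph{Sherrington-Kirkpatrick Hamiltonian} assigns to $\sigma\in\{-1,+1\}^n$ the \emph{energy}
\[
H(\sigma):=\sum_{i<j}\sigma_i\sigma_jW_{ij}.
\]
Flipping the $i$-th spin adds $2Z_i(\sigma)$ to the energy, where
\[
Z_i(\sigma):=-\sum_{j\ne i}\sigma_i\sigma_jW_{ij}.
\]
The flip is a \emph{greedy move} if $Z_i(\sigma)<0$, and $\sigma$ is \emph{locally optimal} if it admits no greedy move. We write $\mathcal N$ for the number of local optima, and $\varphi$ and $\Phi$ for the standard normal density and distribution function.

Addario-Berry, Devroye, Lugosi and Oliveira \cite{ADLO} showed that $n^{-1}\log\EXP\mathcal N$ converges to $0.199\ldots$, the value computed in the physics literature \cite{BM,TE}. They also located the typical local optimum. For every $\eps>0$ there is a $c>0$ such that, for large $n$ and every $\sigma$,
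\begin{equation}\label{eq:typical}
\PROB\left\{\left.\big|n^{-3/2}H(\sigma)+e_{\rm typ}\big|>\eps\,\right|\,\sigma\text{ is locally optimal}\right\}\le e^{-cn}.
\end{equation}
Here $e_{\rm typ}\approx0.506$, their $v^*/2$, is the positive solution of $x\Phi(x)=\varphi(x)$.

Their motivation was that local optima are what greedy algorithms produce. They left open whether the energy at which a greedy algorithm stops is distributed like the energy in \eqref{eq:typical} \cite[Section 1.2]{ADLO}. We show that, for the usual random and sequential choices of moves, it is not. These algorithms do better by a constant multiple of $n^{3/2}$.

\subsection{Results}

Both of the following algorithms start from a given configuration and make greedy moves until they reach a local optimum.
\begin{itemize}
\item The \emph{sequential algorithm} inspects the spins in the order $1,\ldots,n,1,\ldots,n,\ldots$ and flips spin $i$ whenever it finds $Z_i<0$.
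\item The \emph{random algorithm with weight $w$} chooses each move among the indices with $Z_i<0$, with probability proportional to $w(-Z_i/\sqrt n)$. Here $w:(0,\infty)\to(0,\infty)$ is bounded, nondecreasing and independent of $n$.
\end{itemize}
A constant weight gives uniformly random greedy moves, that is, Glauber dynamics at zero temperature.

Let $\xi_*$ be the positive solution of
\begin{equation}\label{eq:xistar}
\xi\,(2\Phi(\xi)-1)=2\varphi(\xi),\qquad\text{and put}\qquad e_*:=2\varphi(\xi_*).
\end{equation}
The solution is unique because the left side increases and the right side decreases.

\begin{theorem}\label{thm:main}
Consider the sequential algorithm, or the random algorithm with a weight $w$ as above, started from a configuration independent of $W$. Let $\sigma^{\rm out}$ be the local optimum at which it stops. For every $\eps>0$ there are constants $c,C>0$ such that, for all large $n$,
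\[
\PROB\left\{n^{-3/2}H(\sigma^{\rm out})\le-e_*+\eps\right\}\ge1-e^{-cn}.
\]
With the same probability, the energy is at most $(-e_*+\eps)n^{3/2}$ after no more than $Cn$ moves.
\end{theorem}

Numerically, $\xi_*\approx0.877$ and $e_*\approx0.543$. To check that $e_*>e_{\rm typ}$, note that at $\xi=0.88$ the two sides of the equation in \eqref{eq:xistar} are $0.546\ldots$ and $0.541\ldots$, while $0.51\,\Phi(0.51)=0.354\ldots$ exceeds $\varphi(0.51)=0.350\ldots$. Therefore
\[
e_{\rm typ}<0.51<0.54<e_*.
\]

It follows that the basins of attraction are exponentially uneven. Let $\beta(\sigma)$ be the probability, given $W$, that the algorithm stops at $\sigma$ when its start is uniformly random. By symmetry, the conditional mean of $\beta(\sigma)$ given that $\sigma$ is locally optimal is $1/\EXP\mathcal N$.

\begin{corollary}\label{cor:basins}
For each algorithm in Theorem \ref{thm:main} there is a $c>0$ such that the following hold for large $n$.
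\begin{enumerate}
\item With probability at least $1-e^{-cn}$, some set of at most $e^{-cn}\EXP\mathcal N$ local optima has $\beta$-mass at least $1-e^{-cn}$.
\item For every $\sigma$, $\PROB\{\beta(\sigma)\le e^{-cn}/\EXP\mathcal N\mid\sigma\text{ is locally optimal}\}\ge1-e^{-cn}$.
\end{enumerate}
\end{corollary}

The constant $e_*$ is the same for all these algorithms, and we do not expect it to be sharp. Simulations put the final energy near $-0.7\,n^{3/2}$ \cite{Parisi,EBBM}. We do not prove that $n^{-3/2}H(\sigma^{\rm out})$ converges. Steepest descent, which always makes the best move, is not covered, and neither are rules that favor small gains.

\subsection{MaxCut, dynamics and earlier work}

The cut between the positive and negative spins of $\sigma$ has weight $(\sum_{i<j}W_{ij}-H(\sigma))/2$, so greedy moves are the steps of local search for MaxCut. Angel, Bubeck, Peres and Wei \cite{ABPW} proved that this search takes polynomially many steps. Theorem \ref{thm:main} concerns the quality of its output: the cut has weight at least $0.27\,n^{3/2}$, against about $0.253\,n^{3/2}$ for a typical locally optimal cut. Other algorithms are known to find heavier cuts \cite{ALR,Montanari}. Our interest is in which local optima the greedy moves select.

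That they select atypical ones was observed numerically by Parisi \cite{Parisi} and by Eastham, Blythe, Bray and Moore \cite{EBBM}, who describe it as a failure of the Edwards hypothesis. Rigorous work since \cite{ADLO} has counted local optima in more general models \cite{MW}, studied the energies and stability margins at which approximate local optima exist \cite{DGZ}, and shown that low-degree algorithms miss those with a positive margin \cite{HS}. These results do not prevent a greedy algorithm from stopping at the typical energy. For pure spherical models, Sellke \cite{Sellke} found the energy reached by low-temperature Langevin dynamics. There the descent continues because higher levels contain no approximate local minima. Here it has to pass the very level at which the expected number of local optima is largest.

Our proof uses the mean-field description of the dynamics by a single spin, which goes back to Sommers \cite{Sommers} and Eissfeller and Opper \cite{EO}. Rigorous versions were given by Grunwald \cite{Grunwald} at positive temperature, and by Dandi, Gamarnik, Pernice and Zdeborov\'a \cite{DGPZ} for scans that update a macroscopic block at once. We need one-spin updates, a discontinuous rule and exponentially small error probabilities, so we prove the required approximation in full. It uses the block discretization of \cite{DGPZ} and Bolthausen's conditioning method \cite{Bolthausen}.

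The main new step is Proposition \ref{prop:key}. The field on a spin is the sum of a Gaussian term and a reaction term, and each accounts for half of the energy. For the rules above, the reaction is a nondecreasing function of the Gaussian term. These two facts force a nearly stable state to have low energy. The positivity of the response coefficients, on which this rests, appears for synchronous majority dynamics in the work of Kanoria and Montanari \cite{KM}.

\section{The single-spin process}

We first put both algorithms in continuous time. Each spin receives an independent sequence of \emph{inspection times}, and each inspection carries a \emph{threshold} $\theta\ge0$. An inspected spin $i$ flips if $Z_i/\sqrt n<-\theta$.

For the random algorithm we may assume that $\sup w=1$. Almost surely $w$ is never evaluated at a discontinuity, so we may also assume that $w(z)=\PROB\{\theta<z\}$ for some random variable $\theta\in[0,\infty)$. The inspection times form a Poisson process of rate one, and the thresholds are independent copies of $\theta$. For the sequential algorithm, the first inspection time is uniform in $[0,1]$, the others follow at unit intervals, and all thresholds are zero. This scans the spins in a random cyclic order.

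The law of $W$ is invariant under permutations of the indices and under the maps $W_{ij}\mapsto\sigma_i\sigma_jW_{ij}$. So neither the order of the scan nor the start affects the law of the sequence of energies. We take the start to be uniformly random.

Fix an integer $T\ge1$ and a mesh $\delta=1/m$, with $m$ even. Cut $[0,T)$ into $K=Tm$ \emph{blocks} $[b\delta,(b+1)\delta)$. For a given spin, put $\theta_b=\infty$ if it is not inspected in block $b$. Otherwise put $\theta_b=\min(\delta\lfloor\theta/\delta\rfloor,1/\delta)$, where $\theta$ is its first threshold in that block. We call $\omega=(\theta_0,\ldots,\theta_{K-1})$ the \emph{schedule} of the spin. It takes finitely many values. Write
\[
B=B(\omega):=\{b:\theta_b<\infty\},\qquad k:=|B|.
\]
For both algorithms, $\PROB\{b\in B\}\le\delta$ and $\EXP M^k\le e^{MT}$ for all $M\ge1$.

The update rule is
\[
F(s,h,\theta):=\begin{cases}-s&\text{if }sh<-\theta,\\ s&\text{otherwise.}\end{cases}
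\]
Since $\theta\ge0$, the function $F$ is nondecreasing in $s\in\{-1,+1\}$ and in $h\in\R$. It is also odd in $(s,h)$.

The \emph{single-spin process} is built from three independent objects: a uniform sign $s_0$, a schedule $\omega$, and a centered Gaussian vector $\eta=(\eta_0,\ldots,\eta_K)$. It is given by
\begin{equation}\label{eq:process}
y_b=\sum_{l<b}R_{bl}s_l,\qquad h_b=\eta_b+y_b,\qquad s_{b+1}=F(s_b,h_b,\theta_b).
\end{equation}
Thus $s_b=S_b(s_0,\omega,\eta)$ for a function $S_b$ that involves only the $\eta_l$ with $l\in B$ and $l<b$. The covariance of $\eta$ and the coefficients $R_{bl}$ are determined, one row at a time, by
\begin{equation}\label{eq:closure}
Q_{bl}:=\EXP\eta_b\eta_l=\EXP s_bs_l,\qquad R_{bl}=\EXP\,r_{bl}(\omega).
\end{equation}
Here $\sum_lr_{bl}(\omega)\eta_l$ is the orthogonal projection of $s_b$ onto $\spn\{\eta_l:l\in B,\,l<b\}$, computed conditionally on $\omega$. We put $r_{bl}(\omega)=0$ for the other values of $l$.

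\begin{lemma}\label{lem:positive}
The matrix $Q$ is positive definite and has nonnegative entries. Moreover $0\le r_{bl}(\omega)\le1$ and $0\le R_{bl}\le\delta$. For each $\omega$, the function $S_b$ is odd and coordinatewise nondecreasing in $(s_0,\eta)$.
\end{lemma}

\begin{proof}
Suppose that the claims on $Q$ and $S$ hold for indices up to $b$, as they do for $b=0$. Differentiating the Gaussian density gives
\[
r_{bl}(\omega)=\frac{\partial}{\partial\mu_l}\,\EXP[S_b(s_0,\omega,\eta+\mu)\mid\omega]\Big|_{\mu=0}\ge0.
\]
A projection of $s_b$ has norm at most one, so $r_{bl}^2\le\sum_{i,j}r_{bi}r_{bj}Q_{ij}\le1$. Hence $0\le R_{bl}\le\PROB\{l\in B\}\le\delta$. It follows that $h_b$, and then $S_{b+1}$, is odd and nondecreasing. In particular $\EXP[s_{b+1}\mid\omega]=0$.

Pitt's theorem \cite{Pitt} states that bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This remains true when the independent sign $s_0$ is appended to the vector. Applying it conditionally on $\omega$ gives $Q_{b+1,l}\ge0$.

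Finally, given $(s_0,\omega,\eta_0,\ldots,\eta_{b-1})$, the variable $\eta_b$ is a nondegenerate Gaussian. So on the event $b\in B$ both values of $s_{b+1}$ remain possible. Thus $s_{b+1}\notin\spn(s_0,\ldots,s_b)$, and $Q$ stays positive definite.
\end{proof}

We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|$ for the Euclidean norm. Given $\omega$, the part of $\eta_j$ orthogonal to $\{\eta_l:l\in B,\,l<b\}$ is independent of $s_b$. Therefore, for all $b$ and $j$,
\begin{equation}\label{eq:stein}
\EXP s_b\eta_j=\sum_lR_{bl}Q_{lj}=\EXP y_bs_j.
\end{equation}
In particular $\EXP s_bh_j$ is symmetric in $b$ and $j$. The quantity that will approximate $-n^{-3/2}H$ at time $b\delta$ is
\begin{equation}\label{eq:energy}
e_b:=\tfrac12\EXP s_bh_b=\EXP s_b\eta_b=\sum_lR_{bl}Q_{lb}.
\end{equation}
Let $\Pi$ be the orthogonal projection onto $\spn(\eta_0,\ldots,\eta_K)$. By \eqref{eq:stein}, $\Pi s_b=\sum_lR_{bl}\eta_l$. Since $s$ and $\eta$ have the same covariance,
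\begin{equation}\label{eq:ynorm}
\|y_b\|=\|\Pi s_b\|\le1,\qquad\|y_{b+1}-y_b\|=\|\Pi(s_{b+1}-s_b)\|.
\end{equation}

\section{The value of nearly stable states}

Let $\nu_b:=\PROB\{s_bh_b<0\}$. This plays the role of the fraction of spins that admit a greedy move. The next proposition says that it cannot be small until $e_b$ is close to $e_*$ or larger.

\begin{proposition}\label{prop:key}
For all $T$, $\delta$ and $b\le K$,
\[
e_b\ge e_*-2\sqrt{\nu_b}.
\]
Moreover, $\PROB\{|h_b|\le z\mid\omega\}\le z$ for all $z>0$.
\end{proposition}

\begin{proof}
Put $N=\eta_b$, a standard normal variable, and write $\eta_l=Q_{lb}N+\eta_l'$. Then $N$ is independent of $(s_0,\omega,\eta')$, on which we condition. By Lemma \ref{lem:positive}, $y_b$ is a bounded nondecreasing function of $N$. So $h_b=N+y_b$ increases at least as fast as $N$. If $\xi=\xi(s_0,\omega,\eta')$ is the point at which it changes sign, then almost surely
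\[
\sign h_b=\sign(N-\xi),\qquad|h_b|\ge|N-\xi|.
\]
This gives the second claim, because $\varphi\le1/2$.

Let $a=\xi_*^{-2}$. For a real number $x$ we have $\EXP[N\sign(N-x)]=2\varphi(x)$ and $\EXP|N-x|=2\varphi(x)+x(2\Phi(x)-1)$. Hence
\[
\EXP\big[(h_b+a\eta_b)\sign h_b\big]\ge\EXP\,\Gamma(\xi),\qquad\Gamma(x):=x(2\Phi(x)-1)+2(1+a)\varphi(x).
\]
The function $\Gamma$ is even, and
\[
\Gamma'(x)=2\Phi(x)-1-2ax\varphi(x)=2x\varphi(x)\left(\int_0^1e^{x^2(1-t^2)/2}\,dt-a\right).
\]
The last factor increases for $x>0$, and $\Gamma'(\xi_*)=0$ by \eqref{eq:xistar}. So the minimum of $\Gamma$ is $\Gamma(\xi_*)=(2+a)e_*$.

On the other hand, \eqref{eq:energy} gives $\EXP[(h_b+a\eta_b)s_b]=(2+a)e_b$. We also have $\|\sign h_b-s_b\|=2\sqrt{\nu_b}$, and $\|h_b+a\eta_b\|\le2+a$ by \eqref{eq:ynorm}. The Cauchy-Schwarz inequality now yields $(2+a)e_*\le(2+a)(e_b+2\sqrt{\nu_b})$.
\end{proof}

Since the energy is bounded, $\nu_b$ has to become small at some time.

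\begin{proposition}\label{prop:reach}
For every $\eps>0$ there is a $T$ such that $\max_{b\le K}e_b\ge e_*-\eps$ whenever $\delta\le1/(16T^2)$.
\end{proposition}

\begin{proof}
Write $\Delta s_b=s_{b+1}-s_b$, and similarly for other sequences. By \eqref{eq:stein},
\[
e_{b+1}-e_b=\EXP[h_b\,\Delta s_b]+\EXP[\Delta\eta_b\,\Delta s_b].
\]
The first term equals $2\EXP[|h_b|\IND{\Delta s_b\ne0}]$. Since $|\Delta s_b|\le2\IND{b\in B}$ and $\eta$ is independent of $\omega$, the second is at most $2\delta\|\Delta\eta_b\|\le4\delta^{3/2}$ in absolute value. As $e_0=0$ and $e_K\le1$, we obtain $\sum_b\EXP[|h_b|\IND{\Delta s_b\ne0}]\le1$. We now separate the flips according to whether $|h_b|\le T^{-1/2}$, and use the second claim of Proposition \ref{prop:key}:
\begin{equation}\label{eq:flips}
\sum_{b<K}\PROB\{\Delta s_b\ne0\}\le K\delta T^{-1/2}+T^{1/2}=2\sqrt T.
\end{equation}

Fix $z>0$. For the random algorithm, $\theta_b$ is independent of $(s_b,h_b)$, so
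\[
\PROB\{\Delta s_b\ne0\}\ge\tfrac12\,\delta\,w(z)\,\PROB\{s_bh_b<-z\}.
\]
By \eqref{eq:flips}, some $b$ has $\PROB\{s_bh_b<-z\}\le4/(w(z)\sqrt T)$.

For the sequential algorithm, choose $b$ so that the expected number of flips in the blocks $b,\ldots,b+m-1$ is at most $\rho:=2/\sqrt T$. Exactly one of these blocks, say $\ell$, belongs to $B$. If $s_bh_b<-z$, then either the spin flips in block $\ell$ or $|h_\ell-h_b|>z$. Since $\ell$ is independent of $\eta$, we have $\EXP|\eta_\ell-\eta_b|\le2\sqrt\rho$. Also, a standard normal $N\in\spn(\eta)$ satisfies
\[
\EXP[N\Delta s_l]=\EXP[N\IND{l\in B}\Delta s_l]\le\sqrt\delta\,\|\Delta s_l\|.
\]
So \eqref{eq:ynorm} and the Cauchy-Schwarz inequality give
\[
\EXP|y_\ell-y_b|\le\sum_{l=b}^{b+m-1}\|\Delta y_l\|\le\sqrt\delta\sum_{l=b}^{b+m-1}\|\Delta s_l\|\le2\sqrt\rho.
\]
Therefore $\PROB\{s_bh_b<-z\}\le\rho+4\sqrt\rho/z$.

In both cases $\nu_b\le z+\PROB\{s_bh_b<-z\}$. Take $z$ small and then $T$ large, and apply Proposition \ref{prop:key}.
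\end{proof}

\section{Approximating the dynamics}

We now compare the algorithm with the single-spin process. From here on $T$ is fixed. The letter $L$ stands for constants that depend only on $T$ and the algorithm, and its value may vary. An event is \emph{overwhelming} if it has probability at least $1-e^{-cn}$ for large $n$, where $c>0$ may also depend on $\delta$.

Let $G$ be the symmetric matrix with entries $G_{ij}=-W_{ij}/\sqrt n$ off the diagonal and independent $N(0,2/n)$ entries on it. Let $x_b$ be the configuration of the algorithm at time $b\delta$, and let $f_b=Gx_b$. With the notation $\langle u,v\rangle=n^{-1}\sum_iu(i)v(i)$,
\begin{equation}\label{eq:HG}
-n^{-3/2}H(x_b)=\tfrac12\langle x_b,f_b\rangle-\frac{\operatorname{tr}G}{2n}.
\end{equation}
We regard a vector in $\R^n$ as a random variable by evaluating it at a uniformly random index. Then $\langle\cdot,\cdot\rangle$ becomes the $L^2$ inner product. The following definition lists the properties that these random variables will have.

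An \emph{$\eps$-solution} consists of these objects on one probability space:
\begin{itemize}
\item a pair $(s_0,\omega)$ distributed as in the single-spin process;
\item signs $x_0,\ldots,x_K$, variables $f_0,\ldots,f_K\in L^2$, and variables $Y_b\in\spn(x_0,\ldots,x_b)$ with $Y_0=0$;
\item a linear isometry $U$ from $\spn(x_0,\ldots,x_K)$ onto a centered Gaussian subspace of $L^2$ that is independent of $(s_0,\omega)$.
\end{itemize}
Writing $U^*:L^2\to\spn(x_0,\ldots,x_K)$ for the adjoint of $U$, we require that
\begin{align}
\PROB\big\{x_0=s_0\text{ and }x_{b+1}=F(x_b,f_b,\theta_b)\text{ for all }b<K\big\}&\ge1-\eps,\label{eq:A1}\\
\Big\|\max_{b\le K}|f_b-Ux_b-Y_b|\,\Big\|&\le\eps,\label{eq:A2}\\
\sum_{b<K}\big\|\Delta Y_b-U^*\big(\IND{b\in B}\Delta x_b\big)\big\|&\le\eps.\label{eq:A3}
\end{align}
Informally, $f_b\approx Ux_b+U^*x_b$. The two terms correspond to $\eta_b$ and $y_b$ in \eqref{eq:process}.

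\begin{lemma}\label{lem:solution}
Let $\eps>0$, and let $\delta$ be small enough in terms of $\eps$, $T$ and the algorithm. On an overwhelming event there is an $\eps$-solution in which $(x_b,f_b)_{b\le K}$ has the joint empirical distribution of the coordinates of the vectors $(x_b,Gx_b)_{b\le K}$.
\end{lemma}
\begin{proof}
See subsection \ref{sub:conditioning}.
\end{proof}

\begin{lemma}\label{lem:stability}
For every $\eps'>0$ there is an $\eps>0$, depending on $\eps'$, $T$ and the algorithm but not on $\delta$, such that every $\eps$-solution satisfies
\[
\max_{b\le K}\left|\tfrac12\EXP x_bf_b-e_b\right|\le\eps'.
\]
\end{lemma}
\begin{proof}
See subsection \ref{sub:stability}.
\end{proof}

\section{Proof of main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $T$ by Proposition \ref{prop:reach}, with $\eps/3$ in place of $\eps$. Let $\eps_0$ be the accuracy that Lemma \ref{lem:stability} requires for $\eps'=\eps/3$. Fix $\delta\le1/(16T^2)$ so small that Lemma \ref{lem:solution} provides an $\eps_0$-solution, and take $b\le K$ with $e_b\ge e_*-\eps/3$.

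The variable $\operatorname{tr}G$ is $N(0,2)$. So, by \eqref{eq:HG}, on an overwhelming event
\[
-n^{-3/2}H(x_b)\ge e_b-\frac{2\eps}3\ge e_*-\eps.
\]
Later moves only decrease the energy, so $H(\sigma^{\rm out})\le H(x_b)$. Finally, the event that there are at most $2Tn$ inspections before time $T$ is overwhelming. This gives the last claim, with $C=2T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:basins}]
Call a local optimum \emph{deep} if its energy is at most $-0.52\,n^{3/2}$, and \emph{shallow} otherwise. By \eqref{eq:typical}, the expected number of deep optima is at most $e^{-cn}\EXP\mathcal N$. By Theorem \ref{thm:main}, the expected $\beta$-mass of the shallow optima is at most $e^{-cn}$. Markov's inequality gives the first claim, with a smaller $c$.

By symmetry, the second of these bounds reads
\[
\EXP\big[\beta(\sigma)\IND{\sigma\text{ is shallow}}\,\big|\,\sigma\text{ is locally optimal}\big]\le e^{-cn}/\EXP\mathcal N.
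\]
The second claim follows from Markov's inequality and \eqref{eq:typical}.
\end{proof}

\section{Auxiliary results}

\subsection{Lemmas on block updates}\label{sub:conditioning}

This subsection proves Lemma \ref{lem:solution}. The algorithm differs from a block algorithm by corrections on a small fraction of the spins. There are so few possible lists of corrections that a union bound over them is affordable.

Call $(i,b)$ a \emph{discrepancy} if $x_{b+1}(i)\ne F(x_b(i),f_b(i),\theta_b(i))$. This can happen only if spin $i$ is inspected in block $b$.

\begin{lemma}\label{lem:discrepancy}
There is an $\eps_1=\eps_1(\delta)>0$, tending to zero with $\delta$, such that on an overwhelming event at most $\eps_1n$ spins have a discrepancy.
\end{lemma}

\begin{proof}
Let $\gamma=\delta^{1/4}$. First discard the spins that have two inspections in one block, a threshold above $1/\delta$ before time $T$, or $|G_{ii}|>\gamma$. These events are independent for different spins. By Hoeffding's inequality, on an overwhelming event the discarded fraction is at most $2T\delta+T\,\PROB\{\theta>1/\delta\}$.

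For a spin $i$ inspected in block $b$, let $x_b+v^{i}$ be the configuration just before its first inspection there, and put $X_i=(Gv^{i})(i)$. At that moment,
\[
Z_i/\sqrt n=x_b(i)\big(f_b(i)+X_i\big)-G_{ii}.
\]
So if $i$ was not discarded, a discrepancy at $(i,b)$ implies
\begin{equation}\label{eq:twocases}
|X_i|>\gamma\qquad\text{or}\qquad|x_b(i)f_b(i)+\theta_b(i)|\le3\gamma.
\end{equation}
Condition on the start, the inspection times and the thresholds. We may assume that every block contains at most $2\delta n$ inspections, since this event is overwhelming.

Consider the first case in \eqref{eq:twocases}, for a fixed block. Each inspection changes a spin by $0$ or $\pm2$, so the family $(v^i)$ has at most $9^{\delta n}$ possible values. For a deterministic such family, $X$ is a centered Gaussian vector of dimension at most $2\delta n$, and
\[
\operatorname{Var}\Big(\sum_ia_iX_i\Big)\le\frac2n\sum_ia_i^2|v^i|^2\le16\delta|a|^2.
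\]
Thus $\EXP\exp(|X|^2/(64\delta))\le2^{\delta n}$. A union bound gives $|X|^2\le256\delta^2n$ for the actual family, except with probability $18^{\delta n}e^{-4\delta n}\le e^{-\delta n}$. Summing over the blocks, the first case occurs at most $256T\sqrt\delta\,n$ times.

For the second case, let $r\le n/2$. Fix the outcomes of all inspections, and fix $r$ inspections belonging to a set $S$ of $r$ distinct spins. There are at most $16^{Tn}$ such choices. For each of them the vectors $x_b$ are deterministic. Given $(G_{ij})_{i,j\in S}$, the $r$ corresponding variables $(Gx_b)(i)$ are independent Gaussians with variance at least $1/2$. So the second case occurs at $r$ distinct spins with probability at most $16^{Tn}(4\gamma)^r$. For small $\delta$, this is at most $e^{-n}$ if $r=\lceil Ln/\log(1/\delta)\rceil$ with a suitable $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:solution}]
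Call $(x_0(i),\omega(i))$ the \emph{type} of spin $i$, and condition on all the types. We may assume that their empirical law is within total variation distance $\delta^4$ of the law of $(s_0,\omega)$, since this event is overwhelming.

A set $\mathcal D$ of pairs $(i,b)$ with $b\in B(\omega(i))$ is \emph{admissible} if it involves at most $\eps_1n$ spins. Averaged over the types, the number of admissible sets is at most
\begin{equation}\label{eq:count}
\sum_{r\le\eps_1n}\binom nr(\EXP2^k)^r\le e^{\eps_2n},
\end{equation}
where $\eps_2=\eps_2(\delta)>0$ tends to zero with $\delta$.

Fix an admissible $\mathcal D$. For the moment, redefine $x_{b+1}(i)$ to be $F(x_b(i),(Gx_b)(i),\theta_b(i))$, with the sign reversed when $(i,b)\in\mathcal D$. We will construct an $\eps$-solution from these vectors, except with conditional probability $2e^{-2\eps_2n}$. When $\mathcal D$ is the actual set of discrepancies, they are the configurations of the algorithm. So the lemma will follow from Lemma \ref{lem:discrepancy}, \eqref{eq:count} and a union bound.

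\medskip\noindent\emph{An exact decomposition.}
Apply the Gram-Schmidt procedure for $\langle\cdot,\cdot\rangle$ to $x_0,\ldots,x_K$. This gives $u_0,\ldots,u_K$, with $u_b=0$ if $x_b$ is spanned by its predecessors. Let $P_b$ be the projection onto $\spn(u_0,\ldots,u_b)$. Let $g_0',\ldots,g_K'$ be standard Gaussian vectors in $\R^n$, independent of each other and of everything else. If $u_b\ne0$, put
\[
\tilde g_b=(\Id-P_b)Gu_b+\tfrac12\langle u_b,Gu_b\rangle u_b,\qquad g_b^\circ=(\Id-P_b)Gu_b+P_bg_b'.
\]
If $u_b=0$, put $\tilde g_b=g_b^\circ=g'_b$. The symmetry of $G$ gives $Gu_b=\tilde g_b+\sum_j\langle u_b,\tilde g_j\rangle u_j$ whenever $u_b\ne0$, and the terms with $j>b$ vanish. By linearity,
\begin{equation}\label{eq:exact}
Gx_b=\sum_j\langle x_b,u_j\rangle\tilde g_j+\tilde Y_b,\qquad\tilde Y_b:=\sum_j\langle x_b,\tilde g_j\rangle u_j\in\spn(x_0,\ldots,x_b).
\end{equation}

The vector $u_b$ is determined by $Gu_0,\ldots,Gu_{b-1}$. Given these, orthogonal invariance shows, by induction on $b$, that the compression of $G$ to the orthogonal complement of $u_0,\ldots,u_{b-1}$ has the same law as the compression of an independent copy of $G$. Hence, if $u_b\neq0$, the vector $(\Id-P_b)Gu_b$ is conditionally $N(0,\Id-P_b)$, and $\langle u_b,Gu_b\rangle$ is an independent $N(0,2/n)$ variable.

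It follows that $g_0^\circ,\ldots,g_K^\circ$ are independent standard Gaussian vectors. It also follows that $\frac12\sum_b|\tilde g_b-g_b^\circ|^2$ is stochastically dominated by a chi-square variable with $(K+1)(K+2)$ degrees of freedom. So for large $n$, except with probability $e^{-2\eps_2n}$,
\begin{equation}\label{eq:tildecirc}
\frac1n\sum_b|\tilde g_b-g_b^\circ|^2\le L\eps_2.
\end{equation}

\medskip\noindent\emph{A coupling.}
Let $I$ be a uniformly random index, and write $g^\circ(I)=(g_b^\circ(I))_{b\le K}$. Let $d$ be the least possible $L^2$ distance between $g^\circ(I)$ and a standard Gaussian vector $g\in\R^{K+1}$ that is independent of the type of $I$. Then $d^2$ is a weighted average, over the finitely many types, of squared Wasserstein distances between a Gaussian sample and its law. Therefore $\EXP d^2\to0$ as $n\to\infty$, uniformly over the assignments of types.

Also, $d$ is an $n^{-1/2}$-Lipschitz function of the array $g^\circ$. By Gaussian concentration, for large $n$ we have $d\le3\sqrt{\eps_2}$, except with probability $e^{-2\eps_2n}$.

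Fix a realization for which this bound and \eqref{eq:tildecirc} hold. From now on expectations refer to the coupling, and all vectors are evaluated at $I$. We have
\[
\EXP|\tilde g-g|^2\le L\eps_2.
\]
Using the type of $I$ and independent randomness, construct a pair $(s_0,\omega)$ with the required law that equals this type outside an event $\mathcal A$ of probability at most $\delta^4$. This pair is independent of $g$. Define $Uu_j=g_j$ for $u_j\ne0$, so that $U^*v=\sum_j\EXP[vg_j]u_j$. Finally, let $f_b=(Gx_b)(I)$ and $Y_b=\tilde Y_b-\tilde Y_0$.

The event in \eqref{eq:A1} fails with probability at most $\eps_1+\delta^4$. Next, $\sum_j\langle x_b,u_j\rangle^2=1$ and $|\tilde Y_0|=|\EXP x_0(\tilde g_0-g_0)|$. So \eqref{eq:exact} bounds the left side of \eqref{eq:A2} by $L\sqrt{\eps_2}$. Outside $\mathcal A$ we have $\Delta x_b=0$ for $b\notin B$. Hence the left side of \eqref{eq:A3} is at most
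\[
2\,\EXP\big[k\,|\tilde g-g|\big]+2K\,\EXP\big[\mathbbm 1_{\mathcal A}|\tilde g|\big]\le L\sqrt{\eps_2}+LK^{3/2}\delta^2.
\]
All three bounds tend to zero with $\delta$.
\end{proof}

\subsection{Estimates on approximate solutions}\label{sub:stability}

This subsection proves Lemma \ref{lem:stability}. Let $\lambda=\lambda(\omega)\in(0,1]$ be the smallest eigenvalue of $(Q_{jl})_{j,l\in B}$, with $\lambda=1$ if $B$ is empty. Put
\[
\psi(\kappa):=\int_0^1\min(1,\kappa/t)\,dt.
\]
This function is nondecreasing and concave, and it equals $\kappa\log(e/\kappa)$ for $\kappa\le1$. Integrating the bound of Lemma \ref{lem:eigenvalue} in the appendix gives, for each fixed $M\geq1$,
\begin{equation}\label{eq:moments}
\EXP\big[M^k\IND{b\in B}\min(1,\kappa/\lambda)\big]\le L\delta\psi(\kappa),\qquad\EXP\big[M^k\IND{b\in B}\lambda^{-1/2}\big]\le L\delta.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:stability}]
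Fix an $\eps$-solution. The variables $\zeta_b=Ux_b$ are jointly Gaussian, with covariance $C_{jl}=\EXP x_jx_l$. We run the recursion \eqref{eq:process} with $\zeta$ in place of $\eta$, keeping the coefficients $R$:
\[
\hat x_b:=S_b(s_0,\omega,\zeta),\qquad\hat h_b:=\zeta_b+\sum_{l<b}R_{bl}\hat x_l.
\]
Let $\mathcal E_0$ be the event that the relations in \eqref{eq:A1} fail or the maximum in \eqref{eq:A2} exceeds $\sqrt\eps$. Its probability is at most $2\eps$. Put
\[
\mathcal E_b:=\mathcal E_0\cup\{x_l\ne\hat x_l\text{ for some }l\le b\},\qquad D_b:=Y_b-\sum_{l<b}R_{bl}x_l.
\]
We follow four quantities:
\begin{align*}
p_b&:=\EXP\big[(k+1)\mathbbm 1_{\mathcal E_b}\big],&\kappa_b&:=\max_{j,l\le b}|C_{jl}-Q_{jl}|,\\
q_b&:=\delta\sum_{l<b}\psi(\kappa_l),&V_b&:=\sum_{l<b}\|\Delta D_l\|.
\end{align*}

\medskip\noindent\emph{The covariance.}
Fix a value of $\omega$ and an index $l\in B$. Let $\eta',\zeta',Q',C'$ denote restrictions to $B\cap[0,l]$, and put
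\[
\Sigma=Q'^{-1/2}C'Q'^{-1/2},\qquad\alpha=k\kappa_l/\lambda.
\]
The eigenvalues $\mu_i$ of $\Sigma-\Id$ satisfy $\sum_i\mu_i^2\le\alpha^2$. If $\alpha\le1/2$, the chi-square divergence of the law of $\zeta'$ from that of $\eta'$ is $\prod_i(1-\mu_i^2)^{-1/2}-1\le\alpha^2$. In that case, for every square-integrable $\Psi$,
\begin{equation}\label{eq:chisquare}
\big|\EXP\Psi(s_0,\zeta')-\EXP\Psi(s_0,\eta')\big|\le\alpha\,\|\Psi(s_0,\eta')\|.
\end{equation}
If $\alpha>1/2$, we use trivial bounds together with
\begin{equation}\label{eq:trivial}
\IND{\alpha>1/2}\le2k\min(1,\kappa_l/\lambda).
\end{equation}
Apply this to $\Psi=S_iS_j$ with $i,j\le b$, taking for $l$ the last element of $B$ below $b$. If there is no such element, $\Psi$ does not depend on the Gaussian vector. Averaging over $\omega$ with \eqref{eq:moments}, we get $|\EXP\hat x_i\hat x_j-Q_{ij}|\le Lq_b$. Thus
\begin{equation}\label{eq:kappa}
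\kappa_b\le2p_b+Lq_b.
\end{equation}

\medskip\noindent\emph{The reaction term.}
Again fix a value of $\omega$, and let $\Psi=S_{l+1}-S_l$. This function is bounded by $2$, and it vanishes unless $l\in B$. For $l\in B$, consider the element
\[
U^*\Psi(s_0,\zeta')-\sum_j\big(r_{l+1,j}(\omega)-r_{lj}(\omega)\big)x_j
\]
of $\spn(x_0,\ldots,x_K)$. Its norm is at most $2+k$, by Lemma \ref{lem:positive}. Suppose that $\alpha\le1/2$, and put
\[
z=\EXP\big[\Psi(s_0,\eta')Q'^{-1/2}\eta'\big],\qquad\hat z=\EXP\big[\Psi(s_0,\zeta')Q'^{-1/2}\zeta'\big].
\]
Then $|z|\le2$, and $|\hat z-z|\le2\alpha$ by \eqref{eq:chisquare}. The coefficients of the element above are $Q'^{-1/2}(\Sigma^{-1}\hat z-z)$, so its norm is $|\Sigma^{-1/2}(\hat z-\Sigma z)|\le6\alpha$.

Since $\omega$ is independent of $s_0$ and the range of $U$, the average of $U^*\Psi(s_0,\zeta')$ over the values of $\omega$ is $U^*\Delta\hat x_l$. By \eqref{eq:moments} and \eqref{eq:trivial},
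\begin{equation}\label{eq:response}
\Big\|U^*\Delta\hat x_l-\sum_j(R_{l+1,j}-R_{lj})x_j\Big\|\le L\delta\psi(\kappa_l).
\end{equation}

For $l<b$, the variable $\IND{l\in B}\Delta x_l-\Delta\hat x_l$ is bounded by $4$ and vanishes outside $\mathcal E_b\cap\{l\in B\}$. Every unit vector $N$ in the range of $U$ is standard normal and independent of $\omega$. Separating the cases $|N|\le t$ and $|N|>t$ gives, for all $t>0$,
\[
\big\|U^*\big(\IND{l\in B}\Delta x_l-\Delta\hat x_l\big)\big\|\le4t\,\PROB\big(\mathcal E_b\cap\{l\in B\}\big)+4\delta e^{-t^2/2}.
\]
We sum over $l<b$ and use \eqref{eq:A3} and \eqref{eq:response} to obtain
\begin{equation}\label{eq:V}
V_b\le\eps+Lq_b+4tp_b+4Te^{-t^2/2}.
\end{equation}

\medskip\noindent\emph{The spins.}
Condition on $\omega$, and write $\PROB_\omega$ and $\|\cdot\|_\omega$ for the conditional probability and $L^2$ norm. If $l\notin B$, then $\mathcal E_{l+1}=\mathcal E_l$. So let $l\in B$, and suppose that $\alpha=k\kappa_l/\lambda\le1/2$.

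Outside $\mathcal E_l$ we have $|f_l-\hat h_l|\le|D_l|+\sqrt\eps$. Hence on $\mathcal E_{l+1}\setminus\mathcal E_l$,
\begin{equation}\label{eq:near}
|\hat x_l\hat h_l+\theta_l|\le|D_l|+\sqrt\eps.
\end{equation}
Write $D_l=d(x_0,\ldots,x_l)$ for a deterministic linear function $d$. The history $(\hat x_0,\ldots,\hat x_l)$ has at most $2^k$ possible values $v$. For each of them, put
\[
d_v=|d(v)|+\sqrt\eps,\qquad a_v=\PROB_\omega\{\text{the history is }v\},\qquad a_v'=\PROB_\omega\big(\{\text{the history is }v\}\setminus\mathcal E_l\big).
\]
We bound the probability that the history is $v$ and $\mathcal E_{l+1}\setminus\mathcal E_l$ occurs.

By \eqref{eq:near}, this event confines $\zeta_l$ to a fixed interval of length $2d_v$. As $\zeta_l$ is standard normal, its probability is at most $d_v$. Moreover, the history is determined by $s_0$ and the $\zeta_j$ with $j\in B$, $j<l$. Given these, $\zeta_l$ has variance at least $\lambda-k\kappa_l\ge\lambda/2$. So the probability is also at most $2a_vd_v/\sqrt\lambda$. Taking the geometric mean of the two bounds, it is at most
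\[
\sqrt{2a_v}\,\lambda^{-1/4}d_v.
\]

We use this bound when $a_v\le2a_v'$. Since $\sum_va_v'd(v)^2\le\|D_l\|_\omega^2$, the Cauchy-Schwarz inequality shows that these histories contribute at most $2^{1+k/2}\lambda^{-1/4}(\|D_l\|_\omega+\sqrt\eps)$. Each other history contributes at most $a_v'\le a_v-a_v'$, and these differences sum to at most $\PROB_\omega(\mathcal E_l)$. Allowing also for $\alpha>1/2$, we conclude that
\[
\PROB_\omega(\mathcal E_{l+1})\le2\PROB_\omega(\mathcal E_l)+2k\min(1,\kappa_l/\lambda)+2^{k+1}\lambda^{-1/4}\big(\|D_l\|_\omega+\sqrt\eps\big).
\]

Iterating over $l\in B$ costs a factor of at most $2^k$. Since $D_0=0$,
\[
\sum_{l\in B,\,l<b}\|D_l\|_\omega\le k\sum_{j<b}\|\Delta D_j\|_\omega\,\IND{B\cap(j,b)\ne\emptyset}.
\]
Multiply the iterated inequality by $k+1$ and average over $\omega$. By \eqref{eq:moments} and the Cauchy-Schwarz inequality,
\[
p_b\le L\sqrt\eps+Lq_b+L\sum_{j<b}\|\Delta D_j\|\sqrt{(b-1-j)\delta}.
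\]
Summation by parts, with $\sqrt i-\sqrt{i-1}\le i^{-1/2}$, turns this into
\begin{equation}\label{eq:p}
p_b\le L\sqrt\eps+Lq_b+L\sum_{i=1}^{b-1}V_{b-i}\sqrt{\delta/i}.
\end{equation}

\medskip\noindent\emph{Closing the estimates.}
For a constant $A\ge1$ to be chosen, put
\[
\Lambda_b=\tfrac14e^{-Ab\delta}\log(1/\eps),\qquad\rho_b=e^{-\Lambda_b}\ge\eps^{1/4}.
\]
We take $\eps$ so small that $\Lambda_K\ge2$, and prove by induction that $p_b+q_b\le\rho_b$.

Suppose that this holds for all $l<b$. Then \eqref{eq:kappa} gives $\psi(\kappa_l)\le L\rho_l\Lambda_l$, and \eqref{eq:V} with $t=\sqrt{2\Lambda_l}$ gives $V_l\le L\rho_l\sqrt{\Lambda_l}$. Let $l=b-i$. The difference $z=\Lambda_l-\Lambda_b$ is at least $A\Lambda_bi\delta$, and $\Lambda_l/\Lambda_b\le e^{z/2}$. Hence
\[
\psi(\kappa_{b-i})\le L\rho_b\Lambda_b\,e^{-A\Lambda_bi\delta/2},\qquad V_{b-i}\le L\rho_b\sqrt{\Lambda_b}\,e^{-A\Lambda_bi\delta/2}.
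\]
Bounding the sums over $i$ by integrals, we get $q_b\le L\rho_b/A$. Then \eqref{eq:p} gives
\[
p_b+q_b\le L\big(\eps^{1/4}+A^{-1/2}\big)\rho_b.
\]
The constant $L$ does not depend on $A$. So the induction closes if we choose $A$ large and then $\eps$ small.

Let $o(1)$ denote terms that tend to zero with $\eps$, uniformly in $b$, in $\delta$ and over all $\eps$-solutions. We have $\rho_K=o(1)$, so $p_K$, $q_K$, $\kappa_K$ and $V_K$ are all $o(1)$. Since $U^*\hat x_0=0$, summing \eqref{eq:response} shows that $U^*\hat x_b$ is within $o(1)$ of $\sum_lR_{bl}x_l$ in $L^2$. So is $Y_b$, because $\|D_b\|\le V_K$. Also $\|x_b-\hat x_b\|=o(1)$. By \eqref{eq:A2},
\begin{align*}
\EXP x_bf_b&=\EXP[\hat x_b\,Ux_b]+\EXP x_bY_b+o(1)\\
&=\EXP\big[x_b(U^*\hat x_b+Y_b)\big]+o(1)=2\sum_lR_{bl}C_{lb}+o(1).
\end{align*}
As $\sum_lR_{bl}\le T$ and $\kappa_K=o(1)$, this equals $2e_b+o(1)$ by \eqref{eq:energy}.
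\end{proof}

\appendix
\section{The smallest eigenvalue}

\begin{lemma}\label{lem:eigenvalue}
Let $\lambda=\lambda(\omega)$ be as in subsection \ref{sub:stability}. For each $M\ge1$ there is a constant $L$, depending only on $M$, $T$ and the algorithm, such that for all $b<K$ and $z>0$,
\[
\EXP\big[M^k\IND{b\in B,\ \lambda\le z}\big]\le L\delta\min(z,1).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:positive}, $|y_l|\le T$ for all $l$. For deterministic indices $b_1<\cdots<b_r<K$ and $c\in\R^r$, we bound from below the quadratic form
\[
\mathcal Q(c):=\sum_{i,j}c_ic_jQ_{b_ib_j}=\EXP\Big(\sum_jc_js_{b_j}\Big)^2.
\]

Consider the random algorithm first. Let $\tau$ be the minimum of $1$ and the gaps $\delta(b_{j+1}-b_j)$. For $0\le j\le r$, put $d_j=\sum_{i\le j}c_i-\sum_{i>j}c_i$. With probability $e^{-T}$ the spin is never inspected, and then the square above equals $d_0^2=d_r^2$.

For $b_j\le l<b_{j+1}$, consider the event that $B=\{l\}$, $\theta_l<1$ and $s_0\eta_l<-1-T$. It has probability at least $\frac12\delta e^{-T}w(1)\Phi(-1-T)$. On this event the spin flips exactly once, in block $l$, so the square equals $d_j^2$. All these events are disjoint, and $c_j=(d_j-d_{j-1})/2$. Hence
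\[
\mathcal Q(c)\ge\frac\tau L\sum_{j=0}^rd_j^2\ge\frac\tau L\,|c|^2.
\]
So, for $z<1/L$, the inequality $\lambda\le z$ forces two elements of $B$ to lie within distance $Lz/\delta$.

Now tilt the law of $B$ by $M^k$. The normalizing constant is at most $e^{MT}$, and the events $\{l\in B\}$ remain independent, with probabilities at most $M\delta$. There are at most $2Lz/\delta$ close pairs that contain $b$, and at most $KLz/\delta$ that do not. The expectation in the lemma is therefore at most
\[
e^{MT}\left(\frac{2Lz}\delta(M\delta)^2+\frac{KLz}\delta(M\delta)^3\right),
\]
which is a constant times $\delta z$. For $z\ge1/L$, the bound $e^{MT}M\delta$ suffices.

For the sequential algorithm $k=T$, so it is enough to prove that $\lambda\ge1/L$ for every schedule. Let $\lambda_b$ be the minimum, over all schedules, of the smallest eigenvalue of $Q$ restricted to $B\cap[0,b]$. For $b<m$ we have $\lambda_b=1$. Let $b\ge m$, and let $b_1<\cdots<b_r$ be one of these index sets, with $r\ge2$.

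The single spin is inspected at most once in the blocks before $b_1$, and exactly once in each range $[b_j,b_{j+1})$. With probability $1/2$, the last of these inspections is in a block before $b_r-m/2$. In that case the corresponding variables $\eta_l$ form a Gaussian vector of dimension at most $T$, whose covariance lies between $\lambda_{b-m/2}\Id$ and $T\,\Id$.

An inspection in block $l$ sets the spin to $\sign\eta_l$ if $|\eta_l|>T$. Also, $s_0$ is a uniform sign. So $(s_{b_1},\ldots,s_{b_r})$ takes each value in $\{-1,+1\}^r$ with probability at least some $\gamma>0$ that depends only on $T$ and on a lower bound for $\lambda_{b-m/2}$. This gives $\mathcal Q(c)\ge\gamma|c|^2$, and so $\lambda_b\ge\gamma$. After at most $2T$ such steps we have a positive lower bound that does not depend on $\delta$.
\end{proof}

\end{document}
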